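# Independent Coins for Determinantal Processes with Arbitrary Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hough, Krishnapur, Peres and Virág showed that a determinantal process with a Hermitian trace-class kernel can be sampled by tossing an independent coin for each eigenfunction and then sampling a projection process. We remove the trace-class assumption, and with it the need for eigenfunctions. Every determinantal process with a Hermitian, locally trace-class kernel arises from independent coins with fixed biases and an independent random orthonormal basis. The basis can be chosen to diagonalize the kernel up to an arbitrarily small error in Schatten $p$-norm for any $p>1$, and for $p=1$ exactly when there is no absolutely continuous spectrum. If the kernel is invariant under a proper group action, the process is an invariant mixture of projection processes. For cocompact proper actions of unimodular groups, we find all intensities of biases that occur in invariant representations reproducing the minors of the kernel on average. Finally, on a countable set and with a fixed orthonormal sequence, strongly Rayleigh coins produce a strongly Rayleigh process, which answers a question of Lyons.

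## 1. Introduction

Determinantal point processes go back to Macchi's model of fermions [10]. Let $\Lambda$ be a locally compact Polish space with a Radon measure $\mu$, and put $H=L^2(\Lambda,\mu)$. Throughout, a **kernel** is a self-adjoint operator $K$ on $H$ with $0\le K\le1$ that is locally trace class. Each kernel defines a point process with joint intensities $\det(K(x_i,x_j))$; see Soshnikov [14] and Shirai and Takahashi [13]. The main theorem of Hough, Krishnapur, Peres and Virág [6, Theorem 7] reduces the trace-class case to projections:

> *If $K$ is trace class, keep each eigenfunction independently with probability equal to its eigenvalue. The projection process of the span of the kept functions is, after averaging, the process with kernel $K$.*

This explains why particle counts are sums of independent Bernoulli variables, as found earlier in [2, 13]. Lyons [9, Theorem 2.11] states the theorem, on countable sets, for all kernels that have an orthonormal basis of eigenvectors. Poinas [12] gives a version for a class of nonsymmetric finite matrices.

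Many stationary kernels, such as those of free fermions at positive temperature, have no eigenvectors at all. The theorem then applies separately in each compact window, with unrelated coins for different windows. We are not aware of an earlier representation of the whole process that covers continuous spectrum. We prove the following.

> *For every kernel, the whole process can be produced by one sequence of independent coins, provided the orthonormal basis is chosen at random before the coins are tossed.*

Write $uu^*$ for the operator $f\mapsto\langle f,u\rangle u$, and $\|\cdot\|_p$ for the Schatten $p$-norm.

**Definition 1.** Given an orthonormal sequence $(\phi_k)$ and $\{0,1\}$-valued variables $(I_k)$, both possibly random, set
$$K_I=\sum_k I_k\,\phi_k\phi_k^*.$$
When $K_I$ is almost surely locally trace class, $\mathcal X_I$ denotes the process that, given these data, is determinantal with kernel $K_I$.

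**Definition 2.** A uniformly bounded random operator $A'$ is **unbiased** for a fixed operator $A$ if
$$\mathbf E\det\big(\langle A'f_i,g_j\rangle\big)_{i,j\le m}=\det\big(\langle Af_i,g_j\rangle\big)_{i,j\le m}\tag{1}$$
for all $m\ge1$ and all vectors $f_i,g_j$. In particular, $\mathbf EA'=A$.

The random projection of [6] is unbiased. We retain this property because it excludes uninformative representations: on a countable set, any point process at all is a mixture of coordinate projection processes.

Here is our main result.

**Theorem 3.** *Let $\mathcal X$ be determinantal with kernel $K$. There is a deterministic sequence $(\lambda_k)$ in the spectrum of $K$ such that, for every $p>1$ and $\varepsilon>0$, some random orthonormal basis $(\phi_k)$ of $H$ has the following properties.*

1. *If the variables $I_k\sim\operatorname{Bernoulli}(\lambda_k)$ are independent of each other and of the basis, then $K_I$ is unbiased for $K$, and*
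$$\mathcal X\stackrel d=\mathcal X_I.$$
2. *Almost surely,*
$$\Big\|K-\sum_k\lambda_k\phi_k\phi_k^*\Big\|_p\le\varepsilon.\tag{2}$$

*The same statement holds with $p=1$ if and only if $K$ has no absolutely continuous spectrum. If $K$ has pure point spectrum, one may take its eigenvalues and eigenfunctions.*

**Remark 4.** The last sentence recovers the theorem of [6]. If $K$ has any continuous spectrum, the basis must be random, since otherwise it would diagonalize $\mathbf EK_I=K$.

By itself, (2) is the theorem of Weyl, von Neumann and Kuroda [8, Chapter X], and the case of singular spectrum with $p=1$ is due to Carey and Pincus [5]. Those approximations generally change the point process. Theorem 3 says that the errors can be randomized so that they cancel exactly, in the joint intensities of every order.

For a stationary process, one would like the representation to be stationary too.

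**Definition 5.** Let a locally compact, second countable group $G$ act continuously and properly on $\Lambda$, preserving $\mu$. Let
$$U_gf(x)=c_g(x)f(g^{-1}x),\qquad |c_g|=1,$$
be a strongly continuous family of unitaries such that $U_gU_h$ is a scalar multiple of $U_{gh}$. An operator is **invariant** if it commutes with every $U_g$. A random operator, or a random set of operators, is **invariant** if conjugation by each $U_g$ preserves its law.

The phases $c_g$ allow for the translation symmetry of the Ginibre kernel. The basic examples are $\mathbb R^d$ and countable groups acting on themselves, with $c_g=1$. Amenability is not assumed.

**Theorem 6.** *For every invariant kernel $K$, there is an invariant random orthogonal projection $P$ that is unbiased for $K$. The process with kernel $K$ is the mixture of the processes with kernels $P$.*

To describe invariant families of coins, assume also that $G$ is unimodular and that some compact set meets every orbit. Fix a compactly supported continuous $\chi\ge0$ with $\int_G\chi(g^{-1}x)\,dg=1$ for all $x$. (Take a function $\psi\ge0$ in $C_c(\Lambda)$ that is positive on such a compact set, and divide it by $\int_G\psi(g^{-1}x)\,dg$.) For a positive invariant random operator $T$, its trace per unit volume is
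$$\tau(T)=\mathbf E\operatorname{tr}(\chi^{1/2}T\chi^{1/2}).$$
Note that $\tau(K)<\infty$. The **density of states** of $K$ is the measure $\nu_K(B)=\tau(\mathbf 1_B(K))$ on $(0,1]$. We denote its nonatomic part by $\nu_K^c$.

**Definition 7.** An **invariant representation** of $K$ is an invariant random set of pairs $(\phi_k\phi_k^*,\lambda_k)$, with $(\phi_k)$ orthonormal and $\lambda_k\in(0,1]$, such that $K'=\sum_k\lambda_k\phi_k\phi_k^*$ is unbiased for $K$. Its **bias intensity** is the measure $\nu(B)=\tau(\mathbf 1_B(K'))$ on $(0,1]$.

Given such a set, independent coins with biases $\lambda_k$ again yield $\mathcal X_I\stackrel d=\mathcal X$, by Lemmas 11 and 12 below. The quantity $\nu(B)$ counts the coins per unit volume whose bias lies in $B$. For $0\le t\le1$, put
$$u_\nu(t)=\int(\lambda-t)_+\,d\nu(\lambda),\qquad u_K=u_{\nu_K}.$$

**Theorem 8.** *Let $K$ be an invariant kernel, with $G$ unimodular and the action cocompact. A measure $\nu$ on $(0,1]$ is the bias intensity of an invariant representation of $K$ if and only if*
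$$u_\nu(0)=u_K(0),\qquad u_\nu\ge u_K,\qquad \nu_K^c\{t:u_\nu(t)=u_K(t)\}=0.\tag{3}$$

Thus the biases must be at least as spread out as the spectrum, and strictly so almost everywhere on its continuous part.

Our last result relaxes the independence of the coins. A polynomial is **stable** if it does not vanish when all variables have positive imaginary part. A family of $\{0,1\}$-valued variables is **strongly Rayleigh** if every finite subfamily has a stable generating polynomial. Determinantal measures with Hermitian kernels are examples [4]. Lyons [9, §2.5] asked whether determinantal coins must give a strongly Rayleigh mixture, or at least a negatively correlated one.

**Theorem 9.** *Let $\Lambda$ be countable and let $(\phi_k)$ be a fixed orthonormal sequence in $\ell^2(\Lambda)$. If $(I_k)$ is strongly Rayleigh, then so is $\mathcal X_I$. In particular, the number of its points in a finite set is distributed as a sum of independent Bernoulli variables.*

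Two known ideas underlie our constructions. Ghosh and Krishnapur observed that the mixture identity holds for rank-one perturbations in directions that need not be orthogonal; see [9, §2.5]. Iterating centered rank-one perturbations is also how laminates are built in the calculus of variations [11]. We choose the perturbations so that they exhaust the continuous spectrum.

## 2. Kernels with continuous spectrum

**Example 10 (Stationary kernels).** On $\mathbb R^d$, let
$$K(x,y)=\int e^{2\pi i\xi\cdot(x-y)}s(\xi)\,d\xi,$$
where $0\le s\le1$ is integrable. The eigenvalues of $K$ are the values that $s$ takes on sets of positive measure, and $\nu_K(B)$ is the Lebesgue measure of $s^{-1}(B)$. For the Fermi function $s(\xi)=(1+e^{\beta(|\xi|^2-m)})^{-1}$, with $\beta>0$, the spectrum is purely absolutely continuous.

### *Unbiased perturbations*

Random operators are understood to have measurable matrix entries. Spectral projections, range projections and polar decompositions are then measurable. Choices depending on earlier randomness are made by taking the first admissible item in a fixed countable list.

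**Lemma 11.**

*(a) If $A'$ is unbiased for $A$, then $T+cA'$ is unbiased for $T+cA$, for every fixed bounded operator $T$ and scalar $c$. In particular, $T+\xi uu^*$ is unbiased for $T$ if $u$ is fixed and $\xi$ is bounded with mean zero.*

*(b) Let $A_0=A,A_1,\ldots$ be random positive contractions, each conditionally unbiased for its predecessor given the past. If $A_n\to A_\infty$ weakly almost surely, then $A_\infty$ is unbiased for $A$.*

*Proof.* For square matrices $M$ and $N$, the determinant of $M+cN$ is an affine function of the minors of $N$. This gives the first assertion. The minors of $\xi uu^*$ of order one have mean zero, and those of higher order vanish, so $\xi uu^*$ is unbiased for $0$. Part (b) follows from the tower property and bounded convergence. □

We will often make countably many independent perturbations at once. This is covered by (b), by making them one at a time. For example, if $K'=\sum\lambda_k\phi_k\phi_k^*$ is unbiased for $K$, then so is $K_I$, because
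$$K_I=K'+\sum_k(I_k-\lambda_k)\phi_k\phi_k^*.\tag{4}$$

**Lemma 12.** *Let a random positive contraction $A$ be unbiased for a kernel $K$. Then $A$ is almost surely a kernel, and the mixture of the processes with kernels $A$ is the process with kernel $K$.*

*Proof.* For compact $D$ we have $\mathbf E\operatorname{tr}(\mathbf 1_DA\mathbf 1_D)=\operatorname{tr}(\mathbf 1_DK\mathbf 1_D)<\infty$, which gives the first claim.

Let $0\le h\le1$ be measurable with compact support, and let $(e_i)$ be an orthonormal basis. For the process with kernel $A$, the mean of $\prod_x(1-h(x))$ is the Fredholm determinant [13]
$$\det(1-\sqrt h\,A\sqrt h)=\lim_{N\to\infty}\det\big(\delta_{ij}-\langle A\sqrt h\,e_i,\sqrt h\,e_j\rangle\big)_{i,j\le N}.$$
Each finite determinant lies in $[0,1]$. By (1), its expectation is the corresponding determinant for $K$. Bounded convergence shows that the two processes have the same generating functional, and hence the same law. □

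### *Creating an eigenvector*

The next lemma produces an exact eigenvector near a given vector, at a cost proportional to the width of the spectrum.

**Lemma 13.** *Let $S\subset[0,1]$ be compact and let $a<b$ belong to $S$. Let $A$ be a self-adjoint operator on a separable Hilbert space, with spectrum in $S\cap[a,\frac{a+b}2]$, and let $z\ne0$. There is a random self-adjoint operator $A'$, unbiased for $A$, such that:*

- *the spectrum of $A'$ lies in $S\cap[a,b]$, and $\|A'-A\|_1\le2(b-a)$;*
- *on an event of probability at least $1/2$, called success, $A'$ has a unit eigenvector $\phi$ with eigenvalue $a$ and $|\langle z,\phi\rangle|^2\ge\|z\|^2/2$.*

*The same holds with eigenvalue $b$ if the spectrum of $A$ lies in $S\cap[\frac{a+b}2,b]$.*

*Proof.* By reflection it suffices to treat the lower half. Put $B=(A-a)/(b-a)$, so that $0\le B\le1/2$, and let
$$w=(1-B)z,\qquad w'=Bz,\qquad u=Bw=(1-B)w'.$$
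If $u=0$, then $Bz=0$, and we take $A'=A$ and $\phi=z/\|z\|$. Otherwise set
$$\alpha=\langle Bw,w\rangle,\qquad \beta=\langle(1-B)w',w'\rangle.$$
These are positive, and $\alpha\ge\beta$ because $x(1-x)^2\ge x^2(1-x)$ on $[0,1/2]$. Define
$$B'=\begin{cases}B-uu^*/\alpha&\text{with probability }\alpha/(\alpha+\beta),\\[2pt] B+uu^*/\beta&\text{with probability }\beta/(\alpha+\beta).\end{cases}$$
The perturbation has mean zero. The Cauchy–Schwarz inequality gives $uu^*\le\alpha B$ and $uu^*\le\beta(1-B)$. Hence $0\le B'\le1$ and $\|B'-B\|_1\le1$.

Call the first outcome success. On it $B'w=0$, and we take $\phi=w/\|w\|$. Since $\|w\|^2\le\langle z,w\rangle$,
$$|\langle z,\phi\rangle|^2\ge\langle z,w\rangle\ge\|z\|^2/2.$$

The operator $A''=a+(b-a)B'$ may have spectrum outside $S$. Let $(c,d)$ be a component of $[a,b]\setminus S$, with midpoint $m$ and half-length $r$. The spectral subspace of $A''$ for $(c,d)$ has dimension at most one. Otherwise it would contain a nonzero $f\perp u$, and
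$$r\|f\|\le\|(A-m)f\|=\|(A''-m)f\|<r\|f\|.$$
Independently in each such component, replace the eigenvalue, if there is one, by $c$ or $d$, with the probabilities that preserve its mean. Call the result $A'$.

This rounding has trace norm at most $\sum(d-c)\le b-a$, and it does not affect $\phi$. All perturbations made were centered and of rank one, so $A'$ is unbiased by Lemma 11. □

We now construct the basis. Split $H=H_{pp}\oplus H_c$ into the pure point and continuous subspaces of $K$. On $H_{pp}$ we use an eigenbasis and make no perturbation.

Suppose $H_c\ne0$, and let $S$ be the spectrum of $K|_{H_c}$. It has no isolated points and equals the essential spectrum of $K|_{H_c}$. Let $Q$ be the countable set of minima and maxima of the nonempty sets $S\cap J$, where $J$ is a closed interval with rational endpoints. The sequence $(\lambda_k)$ will list the eigenvalues of $K$ with multiplicity, together with each element of $Q$ infinitely often.

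We use two facts from perturbation theory [8, Chapters IV and X]. A compact self-adjoint perturbation preserves the essential spectrum (Weyl). A trace-class one preserves the absolutely continuous part up to unitary equivalence (Kato–Rosenblum).

At stage $n$ we have a self-adjoint operator $K_n$ on $H_c$ and a finite orthonormal set $\Phi_n$ such that:

- the spectrum of $K_n$ lies in $S$;
- $K_n-K|_{H_c}$ is trace class;
- $\Phi_n$ consists of eigenvectors of $K_n$ with eigenvalues in $Q$.

Let $H_n$ be the orthocomplement of $\Phi_n$ in $H_c$, and let $A_n=K_n|_{H_n}$. By the two facts, $A_n$ has spectrum exactly $S$, and it has no absolutely continuous part if $K$ has none.

Start with $K_0=K|_{H_c}$ and $\Phi_0=\emptyset$. Fix an orthonormal basis $(f_m)$ of $H_c$, and a schedule in which each $f_m$ and each $q\in Q$ occurs infinitely often. Put $\eta_n=2^{-n-3}\varepsilon$.

**Algorithm 14.** At stage $n$, do one of the following.

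- *A vector $f_m$ is scheduled.* Let $v$ be its projection on $H_n$. Choose finitely many disjoint half-open intervals $J_i$ with rational endpoints that carry at least half the spectral measure of $v$ for $A_n$, and satisfy
$$\sum_i|J_i|^p\le\eta_n^p.\tag{5}$$
For each $J_i$ meeting $S$, let $a,b$ be the minimum and maximum of $S\cap\overline{J_i}$. If $a=b$, the component of $v$ in the spectral subspace of $J_i$ is zero or an eigenvector; in the latter case normalize it and add it to $\Phi_n$. If $a<b$, split that spectral subspace in two at $(a+b)/2$. Apply Lemma 13 independently in each piece where the component $z$ of $v$ is nonzero, and add the successful eigenvectors to $\Phi_n$.

- *A point $q$ is scheduled.* Choose $b\in S$ with $0<|b-q|\le\eta_n$ such that $A_n$ has a nonzero spectral subspace for the closed interval between $q$ and $(q+b)/2$. Apply Lemma 13 in this subspace, with any nonzero $z$. On success, add the eigenvector, whose eigenvalue is $q$, to $\Phi_n$.

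Leave the operator unchanged on the orthocomplement of the pieces used. This defines $K_{n+1}$ and $\Phi_{n+1}$, which again have the three properties above.

*Proof of Theorem 3.* We first check that the choices can be made. For $p>1$, the intervals $[j/N,(j+1)/N)$, $0\le j\le N$, satisfy (5) when $N$ is large. If $p=1$ and $K$ has no absolutely continuous spectrum, the spectral measure of $v$ is singular. It is therefore carried by an open set of length less than $\eta_n$, and finitely many intervals inside that set suffice.

For a scheduled $q$, pick a point of $S$ in each of $[q-\eta_n,q)$ and $(q,q+\eta_n]$ that contains one. At least one does, since $q$ is not isolated. The corresponding half-intervals cover a neighborhood of $q$ in $S$. As $q$ lies in the spectrum of $A_n$, one of them has a nonzero spectral subspace.

The perturbations at one stage act on orthogonal subspaces. Lemma 13 and (5) therefore give
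$$\|K_{n+1}-K_n\|_p\le4\eta_n.$$
So $K_n$ converges to an operator $K_\infty$ with $\|K_\infty-K_0\|_p\le\varepsilon$. By Lemma 11, $K'=K|_{H_{pp}}\oplus K_\infty$ is unbiased for $K$. Vectors in $\Phi_n$ are untouched by later stages, so $\Phi=\bigcup\Phi_n$ is an orthonormal set of eigenvectors of $K_\infty$.

We claim that $\Phi$ spans $H_c$. Fix $m$, and let $v_n$ be the projection of $f_m$ on $H_n$. Its norm never increases. When $f_m$ is scheduled, a piece with component $z$ reduces $\|v_n\|^2$ by at least $\|z\|^2/4$ in conditional expectation. The pieces carry at least half of $\|v_n\|^2$, so at these stages
$$\mathbf E\|v_{n+1}\|^2\le\tfrac78\,\mathbf E\|v_n\|^2.$$
Hence $v_n\to0$ almost surely, which proves the claim.

Whenever $q$ is scheduled, an eigenvector with eigenvalue $q$ is added with conditional probability at least $1/2$. Almost surely, then, every $q\in Q$ occurs infinitely often. Label by $(q,j)$ the $j$th vector added with eigenvalue $q$. Together with the eigenbasis of $H_{pp}$, this gives
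$$K'=\sum_k\lambda_k\phi_k\phi_k^*$$
with the deterministic sequence $(\lambda_k)$ described above. This proves (2). The first assertion of the theorem follows from (4) and Lemma 12.

Conversely, if (2) holds with $p=1$, then $K$ is a trace-class perturbation of an operator with pure point spectrum. By the Kato–Rosenblum theorem it has no absolutely continuous spectrum. □

**Remark 15.** Randomizing the kernel in this way is impossible for the permanental processes also treated in [6]. If a random self-adjoint $A'$ satisfies (1) with permanents, the cases $m=1,2$ show that $\langle A'f,f\rangle$ has variance zero for every $f$. Thus $A'=A$ almost surely.

## 3. Invariant processes

Algorithm 14 treats vectors in a fixed order, which breaks the symmetry. We now perturb throughout space at once.

**Lemma 16.** *For each compactly supported unit vector $f\in H$, there are $\theta>0$ and a random orthonormal set $\mathcal V_f$ such that $\{vv^*:v\in\mathcal V_f\}$ is invariant and*
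$$\mathbf E\sum_{v\in\mathcal V_f}\Psi(v)=\theta\int_G\Psi(U_gf)\,dg\tag{6}$$
*for all measurable $\Psi\ge0$. Here $dg$ is left Haar measure.*

*Proof.* Let $C$ be the support of $f$. By properness, $N=\{g:gC\cap C\ne\emptyset\}$ is compact. Take a Poisson process on $G$ with intensity $dg$, and retain a point $g$ if $gN$ contains no other point. The retained process is left invariant and has intensity $\theta=e^{-|N|}$. The vectors $U_gf$ at retained points have disjoint supports, and they form $\mathcal V_f$. □

*Proof of Theorem 6.* The construction applies to any invariant positive contraction $A_0$; for the theorem, take $A_0=K$. Let $(f_m)$ be an orthonormal basis of $H$ consisting of compactly supported functions. Choose a sequence $m(n)$ that takes every index infinitely often.

Take independent sets $\mathcal V_n$ distributed as $\mathcal V_{f_{m(n)}}$, and give their elements independent fair signs $\xi_v$. Define
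$$E_n=\sum_{v\in\mathcal V_n}\xi_v\,vv^*,\qquad S_n=(A_n-A_n^2)^{1/2},\qquad A_{n+1}=A_n+S_nE_nS_n.$$
Since $-1\le E_n\le1$,
$$0\le A_n^2\le A_{n+1}\le2A_n-A_n^2\le1.$$
The same bounds hold if only some terms of $E_n$ are used. Given the past and $\mathcal V_n$, the increment is a sum of independent centered rank-one operators. Thus $A_{n+1}$ is conditionally unbiased for $A_n$.

For each $h\in H$, the sequence $A_nh$ is a bounded Hilbert-space-valued martingale, so it converges in norm almost surely. Applying this to a countable dense set shows that $A_n$ converges strongly to a positive contraction $P$. This limit is invariant, and it is unbiased for $A_0$ by Lemma 11. By continuous functional calculus, $S_n\to S_\infty=(P-P^2)^{1/2}$ strongly.

When $m(n)=m$, independence of the signs and (6) give
$$\mathbf E\langle(A_{n+1}-A_n)h,h\rangle^2=\theta_m\,\mathbf E\int_G|\langle S_nh,U_gf_m\rangle|^4\,dg.$$
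The left side tends to zero. By Fatou's lemma, almost surely $\langle S_\infty h,U_gf_m\rangle=0$ for almost every $g$, and hence for every $g$ by continuity. Taking $g$ to be the identity and varying $m$ and $h$, we get $S_\infty=0$. So $P$ is a projection, and Lemma 12 completes the proof. □

### *The possible biases*

From here to the end of the section, $G$ is unimodular and the action is cocompact. The functional $\tau$ is monotone and countably additive. It also has the following standard properties.

**Lemma 17.** *For an invariant random operator $T$, we have $\tau(T^*T)=\tau(TT^*)$. If $T\ge0$ and $\tau(T)=0$, then $T=0$ almost surely.*

*Proof.* Write $\chi_g(x)=\chi(g^{-1}x)$ and $F(g,h)=\mathbf E\|\chi_g^{1/2}T\chi_h^{1/2}\|_2^2$. Invariance gives $F(kg,kh)=F(g,h)$. Since $\int\chi_g\,dg=1$, unimodularity yields
$$\tau(T^*T)=\int F(g,e)\,dg=\int F(e,g^{-1})\,dg=\int F(e,g)\,dg=\tau(TT^*).$$
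If $T\ge0$ and $\tau(T)=0$, then $\mathbf E\operatorname{tr}(\chi_g^{1/2}T\chi_g^{1/2})=0$ for every $g$. Integrating over $g$ gives $\mathbf E\operatorname{tr}T=0$. □

The next lemma is a probabilistic counterpart of results on projections in maximal abelian subalgebras; compare Kadison [7].

**Lemma 18.** *Using additional independent randomness, one can choose an orthonormal basis $(\phi_k)$ of the range of an invariant random projection $P$ so that the pair $(P,\{\phi_k\phi_k^*\})$ is invariant. The choice is an equivariant function of $P$ and of independent marked Poisson processes on $G$.*

*Proof.* Suppose that $P\ne0$ with positive probability. We first construct an orthonormal set in its range that is nonempty with positive probability.

Choose a compactly supported unit vector $f$ with $\mathbf E\|Pf\|^2>0$. Take $\mathcal V_f$ independent of $P$, and give its elements independent uniform marks $t_v\in(0,1)$. Let $V_s$ be the projection on the closed span of $\{v:t_v<s\}$, and let $R_s$ be the projection on the closed range of $PV_s$.

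The polar decomposition of $PV_s$ gives an invariant random partial isometry $W$ with $WW^*=R_s$ and $W^*W\le V_s$. By Lemma 17 and (6),
$$\tau(R_s)\le\tau(V_s)=s\theta.\tag{7}$$
Also $\mathbf E\sum_v\|Pv\|^2>0$, by (6) and continuity, so $\tau(R_1)>0$.

The vectors
$$w_v=(1-R_{t_v})Pv$$
are mutually orthogonal and lie in the range of $P$. Suppose that almost surely they all vanish. Fix $s>0$, condition on $P$ and $\mathcal V_f$, and fix $v$. Consider the event
$$Pv\in\overline{\operatorname{span}}\{Pv':v'\ne v,\ t_{v'}<s\}.$$
It is independent of $t_v$, and it holds almost surely on $\{t_v<s\}$. Hence it has probability one. Therefore $R_s=R_1$ almost surely, contradicting (7) for small $s$. Normalizing the nonzero $w_v$ gives the desired set.

Subtract from $P$ the projection on the span of this set, and repeat with fresh randomness. At a countable limit ordinal, use the decreasing limit of the remaining projections. As long as the remainder $P_\gamma$ is not almost surely zero, the number
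$$\sum_m2^{-m}\,\mathbf E\|P_\gamma f_m\|^2$$
strictly decreases at the next step, where $(f_m)$ is a fixed orthonormal basis of $H$. A strictly decreasing well-ordered family of real numbers is countable. So the remainder vanishes almost surely at some deterministic countable ordinal, and the vectors collected form the required basis. □

**Lemma 19.** *Let $F\subset[0,1]$ be closed, with $0,1\in F$ and $\nu_K^c(F)=0$. There is an invariant representation whose bias intensity $\nu'$ is purely atomic, and for which $u_{\nu'}$ equals $u_K$ on $F$ and is affine on each gap of $F$. Moreover, $\|K'-K\|$ is at most the length of the longest gap.*

*Proof.* For each gap $(a,b)$, put
$$\Pi=\mathbf 1_{(a,b)}(K),\qquad B=\frac{(K-a)\Pi}{b-a}.$$
The proof of Theorem 6 gives an invariant random projection $P$ that is unbiased for $B$. Since $\mathbf EP=B$ vanishes on the kernel of $\Pi$, we have $P\le\Pi$ almost surely. Independently for all gaps, replace
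$$K\Pi=a\Pi+(b-a)B\qquad\text{by}\qquad a\Pi+(b-a)P.$$
The resulting operator $K'$ is invariant and satisfies the norm bound. It is unbiased by Lemma 11.

By Lemma 17 and the assumption $\nu_K^c(F)=0$, the unchanged part $K\mathbf 1_F(K)$ has pure point spectrum. Thus $K'$ has pure point spectrum, with eigenvalues in a deterministic countable subset of $F$. Applying Lemma 18 independently to the eigenprojection of each positive eigenvalue gives an invariant representation.

For $t\in F$, the function $x\mapsto(x-t)_+$ is affine on the closure of every gap. Hence $\mathbf E(K'-t)_+=(K-t)_+$, and so $u_{\nu'}(t)=u_K(t)$. Finally, $u_{\nu'}$ is affine on each gap because $\nu'$ gives the gap no mass. □

We also need a form of Strassen's theorem [15] for measures of possibly infinite mass. The version we quote is this. If $\rho',\rho$ are compactly supported probability measures on $\mathbb R$ with
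$$\int(s-y)_+\,d\rho'(y)\le\int(s-y)_+\,d\rho(y)\quad\text{for all }s,\tag{8}$$
then there are $Y'\sim\rho'$ and $Y\sim\rho$ with $\mathbf E[Y\mid Y']\le Y'$.

**Lemma 20.** *Let $\nu',\nu$ be measures on $(0,1]$, with $\nu'$ purely atomic. Suppose that $u_{\nu'}\le u_\nu$ and $u_{\nu'}(0)=u_\nu(0)<\infty$. For each atom $q$ of $\nu'$ there is a probability measure $M_q$ on $[0,1]$ with mean $q$, such that $\sum_q\nu'(\{q\})M_q=\nu$ on $(0,1]$.*

*Proof.* Let $m=u_\nu(0)$, which we may assume positive. Let $\rho$ be the image of $m^{-1}\lambda\,d\nu(\lambda)$ under $\lambda\mapsto1/\lambda$, and define $\rho'$ likewise. These are probability measures on $[1,\infty)$. They satisfy (8), because for $s\ge1$
$$\int(s-y)_+\,d\rho(y)=\frac sm\,u_\nu(1/s).$$

Truncation $y\mapsto\min(y,L)$ preserves (8). Apply Strassen's theorem to the truncated measures, and take a subsequential weak limit $(Y',Y)$ of the couplings as $L\to\infty$. By Fatou's lemma, $\mathbf E[Y\psi(Y')]\le\mathbf E[Y'\psi(Y')]$ for all compactly supported continuous $\psi\ge0$. Hence $\mathbf E[Y\mid Y']\le Y'$.

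For $B\subset(0,1]$, put
$$M_q(B)=q\,\mathbf E\big[Y\,\mathbf 1_B(1/Y)\bigm|Y'=1/q\big].$$
This has total mass at most one; put the remaining mass at $0$. Its mean is $q$, and
$$\sum_q\nu'(\{q\})M_q(B)=m\,\mathbf E[Y\,\mathbf 1_B(1/Y)]=\nu(B).\qquad\square$$

*Proof of Theorem 8.* Let $C=\{t:u_\nu(t)=u_K(t)\}$.

**Sufficiency:** The set $C$ is closed and contains $0$ and $1$. On each gap of $C$, the function $u_\nu-u_K$ is continuous and positive. We can therefore subdivide the gap by points accumulating exactly at its two ends, so finely that the chord of $u_K$ between consecutive points lies below $u_\nu$.

Let $F$ consist of $C$ and all the subdivision points. It is closed, and $\nu_K^c(F)=0$ by (3). Lemma 19 gives a representation with atomic intensity $\nu'$, where $u_{\nu'}\le u_\nu$ with equality at $0$.

Now independently replace each bias $q$ by a sample from the measure $M_q$ of Lemma 20, and discard the vectors whose new bias is zero. These are centered rank-one perturbations. We obtain an invariant representation with intensity $\nu$.

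**Necessity:** Let $K'$ come from an invariant representation with intensity $\nu$. Since $\mathbf EK'=K$, we have $u_\nu(0)=\tau(K')=\tau(K)=u_K(0)$.

Fix $t>0$, and put $\Pi=\mathbf 1_{(t,1]}(K)$ and $A_\pm=(K'-t)_\pm$. Then $\tau(\Pi)\le\tau(K)/t<\infty$. As $\Pi$ is deterministic,
$$u_K(t)=\tau(\Pi K'\Pi)-t\,\tau(\Pi)=\tau(\Pi A_+\Pi)-\tau(\Pi A_-\Pi).$$
With $\Pi^\perp=1-\Pi$, Lemma 17 gives
$$u_\nu(t)=\tau(A_+)=\tau(\Pi A_+\Pi)+\tau(\Pi^\perp A_+\Pi^\perp).$$
Subtracting,
$$u_\nu(t)-u_K(t)=\tau(\Pi^\perp A_+\Pi^\perp)+\tau(\Pi A_-\Pi)\ge0.$$
This inequality is of Schur–Horn type; compare [1]. If $t\in C$, both terms vanish, so $A_+\Pi^\perp=A_-\Pi=0$ almost surely. That is,
$$\mathbf 1_{(t,1]}(K')\le\Pi\le\mathbf 1_{[t,1]}(K').$$
If moreover $t$ is not an atom of $\nu$, then
$$\mathbf 1_{(t,1]}(K')=\mathbf 1_{(t,1]}(K)\quad\text{almost surely}.\tag{9}$$

Suppose $\nu_K^c(C)>0$. Remove from $C$ the point $0$ and the countably many atoms of $\nu$ and $\nu_K$, and call the remainder $C_0$. Choose a unit vector $h$ in the range of $\mathbf 1_{C_0}(K)$. Its spectral measure $\sigma$ for $K$ is nonatomic and carried by $C_0$. We can therefore choose countably many $t\in C_0$ for which the values $\sigma((t,1])$ are dense in $[0,1]$.

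By (9), almost surely the monotone function $t\mapsto\langle\mathbf 1_{(t,1]}(K')h,h\rangle$ takes all these values. It then has no jumps, so the spectral measure of $h$ for $K'$ is nonatomic. This is impossible, since $K'$ has pure point spectrum. □

### *Applications*

**Corollary 21.** *Under the assumptions of Theorem 8, let $K\ne0$.*

1. *The density of states $\nu_K$ is a bias intensity if and only if $K$ has pure point spectrum.*
2. *For every $n$, there is an invariant representation with biases in $\{1/n,2/n,\ldots,1\}$ and $\|K'-K\|\le1/n$.*
3. *For $0<q\le1$, there is an invariant representation with all biases equal to $q$ if and only if $q\ge\|K\|$.*

*Proof.* The first statement is (3) with $\nu=\nu_K$. The second is Lemma 19 with $F=\{0,1/n,\ldots,1\}$.

In the third, the only candidate is $\nu=q^{-1}\tau(K)\delta_q$, for which $u_\nu(t)=\tau(K)(1-t/q)_+$. If $\|K\|>q$, then $u_K(q)>0=u_\nu(q)$. If $\|K\|\le q$, the convex function $u_K$ either lies strictly below this chord on $(0,q)$ or coincides with it. In the latter case $\nu_K=\nu$ is atomic. So (3) holds in both cases. □

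**Example 22 (The Fejér kernel).** On $\mathbb R$, let
$$K(x,y)=\left(\frac{\sin\pi(x-y)}{\pi(x-y)}\right)^2.$$
Its symbol is $(1-|\xi|)_+$, so $\nu_K$ is twice Lebesgue measure and $u_K(t)=(1-t)^2$. The possible bias intensities are exactly the measures with first moment $1$ and $u_\nu(t)>(1-t)^2$ for almost every $t\in(0,1)$. For instance, one can use coins of bias $1/2$ at density $1$, together with coins of bias $1$ at density $1/2$.

For a trace-class kernel, the number of points equals the number of heads. In infinite volume this remains approximately true in large boxes, with one family of coins serving all of them.

**Proposition 23.** *Let $\Lambda=\mathbb R^d$ or $\mathbb Z^d$, acting on itself by translations, and take an invariant representation of $K$. Given the representation, place the $k$th coin at a point $Y_k$ with density $|\phi_k|^2$, independently of everything else. Let $N(D)=\sum_kI_k\mathbf 1_D(Y_k)$. For cubes $D$ whose volume tends to infinity,*
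$$\mathbf E\big(\mathcal X_I(D)-N(D)\big)^2=o(|D|).$$

*Proof.* Condition on the representation and the coins, and put $p_k=\int_D|\phi_k|^2$. The two counts are independent and have the same mean $\sum I_kp_k$. The variance of $N(D)$ is $\sum I_kp_k(1-p_k)$. That of $\mathcal X_I(D)$ is $\operatorname{tr}T-\operatorname{tr}T^2$, where $T=K_I\mathbf 1_DK_I$. This is no larger, since $\operatorname{tr}T^2\ge\sum I_kp_k^2$.

The expectation in the statement is therefore at most $2\kappa(D\times D^c)$, where
$$\kappa(dx,dy)=\mathbf E\sum_k\lambda_k|\phi_k(x)|^2|\phi_k(y)|^2\,dx\,dy.$$
This measure is invariant under simultaneous translations, and its first marginal has finite density. Hence, for some finite measure $w$,
$$\kappa(D\times D^c)=\int|D\setminus(D-h)|\,dw(h).$$
By dominated convergence this is $o(|D|)$. □

## 4. Generalization: dependent coins

We use standard closure properties of stable polynomials [4, 16]. Multiplication, differentiation, setting a variable to zero, and limits of bounded degree all give polynomials that are stable or zero. So does $\partial_y+\partial_w$, as one sees by differentiating $F(y+t,w+t)$ at $t=0$. The argument below is related to the passage from stable polynomials to polynomials in principal minors studied in [3].

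*Proof of Theorem 9.* First suppose there are $N<\infty$ coins. Fix a finite $D\subset\Lambda$, and define
$$A(z)=1+\sum_{x\in D}(z_x-1)A_x,\qquad (A_x)_{k\ell}=\overline{\phi_k(x)}\,\phi_\ell(x).$$
Each $A_x$ is a positive semidefinite $N\times N$ matrix. Given that the set of heads is $B$, the generating polynomial of $\mathcal X_I\cap D$ is the principal minor $\det A(z)_{B\times B}$. This follows from the determinant formula for the generating functional and the identity $\det(1+MN)=\det(1+NM)$.

The polynomial
$$\det\big(A(z)+\operatorname{diag}(w)\big)=\sum_B\det A(z)_{B\times B}\prod_{k\notin B}w_k$$
is stable, because the matrix has positive definite imaginary part when all variables lie in the upper half-plane. Multiply it by the stable polynomial $\mathbf E\prod_ky_k^{I_k}$, apply $\prod_k(\partial_{y_k}+\partial_{w_k})$, and set $y=w=0$. The surviving terms are those containing exactly one of $y_k,w_k$ for each $k$. The result is
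$$\sum_B\mathbf P[\{k:I_k=1\}=B]\,\det A(z)_{B\times B}=\mathbf E\prod_{x\in\mathcal X_I\cap D}z_x.$$
It equals $1$ at $z=(1,\ldots,1)$, so it is nonzero and hence stable.

For infinitely many coins, the projections $\sum_{k\le N}I_k\phi_k\phi_k^*$ converge strongly to $K_I$. The generating polynomials on $D$ converge by bounded convergence, so the limit is stable.

Finally, setting all $z_x$ equal gives a polynomial with nonnegative coefficients and only real zeros. It factors into generating polynomials of Bernoulli variables. □
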